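\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bias}{\operatorname{Bias}}
\newcommand{\ME}{\mathrm{ME}}
\newcommand{\CV}{\mathrm{CV}}

\begin{document}

\title{A Short Proof of the Sharp Bound on the Winner's Bias\\ under Independent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The expected maximum of $M$ independent mean-zero random variables with total variance $V$ is at
most $\sqrt{(M-1)/(2M)}\,\sqrt{V}$, and the constant is attained. Viakhirev, Borodin and Mkrtchian
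proved this by reducing to two-point laws and then solving a recursive optimization problem. We
give a proof of under a page that needs neither step. Cauchy--Schwarz bounds the expected maximum
by the variances of the conditional winning probabilities. To bound those, we run the selection
twice and observe that two different winners cannot each beat the other. The same argument shows
that the extremal law is unique up to scale and relabeling. This proves the conjecture of those
authors that every extremal configuration has a deterministic arm.
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{The Problem.}
When $M$ candidates are scored with mean-zero errors $Z_1,\dots,Z_M$, the top score exceeds the top
true value on average by at most $\E[\max_i Z_i]$. We study the largest possible value of
\[
\E\bigl[\max_i Z_i\bigr]\big/\sqrt{V}, \qquad V=\sum_i \Var Z_i,
\]
when the errors are independent but may have different laws.

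\paragraph{What Is Known.}
\citet[Theorem~3]{vbm2026} show that this value is $\sqrt{(M-1)/(2M)}$, and construct a ``cascade''
of two-point laws that attains it. Their constant lies between the classical
$(M-1)/\sqrt{M(2M-1)}$ for i.i.d.\ errors \citep{gumbel1954,hartleydavid1954} and $\sqrt{(M-1)/M}$
for errors with any joint law \citep{arnoldgroeneveld1979,aven1985}.

\paragraph{The Gap.}
We know of two proofs, both in \citet{vbm2026}. One is written out in their Appendices~C and~D. A
shorter one, used in their Lean formalization, is outlined in their Appendix~E. Each first shows
that two-point laws suffice, then sorts the variables by their upper atoms and inducts on their
number. The cases of equality were left open for $M\ge3$.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A direct proof} (main result, Theorem~\ref{thm:main}). We obtain the sharp constant
  for every $M$ and all square-integrable laws. There is no reduction to special laws, no
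  induction and no polynomial inequality to verify.
\item \textbf{Uniqueness} (Theorem~\ref{thm:unique}). Only the cascade attains the constant. In
  particular one variable must be deterministic, as conjectured by \citet[App.~D.5]{vbm2026}.
\item \textbf{A refinement} (Corollary~\ref{cor:bias}). In the resulting bias bounds, the factor
  $(M-1)/M$ can be lowered to the probability that two independent runs pick different winners.
\end{enumerate}

\paragraph{Method Summary.}
Let the winner keep its score while every other candidate draws a new one. By Cauchy--Schwarz, the
theorem comes down to bounding the probability that the winner also wins this rematch. Two
independent runs supply two rematches, each winner facing the scores of the other run. If the two
winners are different candidates, at most one of them succeeds. This accounts for the factor $1/2$
in the constant. The complete proof consists of the definitions in Sec.~\ref{sec:setup} and
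Appendices~\ref{app:lemma} and~\ref{app:main}.

\section{Setup and the Rematch Lemma}\label{sec:setup}

Let $Z_1,\dots,Z_M$ be independent real random variables, one for each candidate, or \emph{arm}. We
break ties by index: $(z,i)$ \emph{beats} $(w,j)$, written $(z,i)\succ(w,j)$, if $z>w$, or if $z=w$
and $i>j$. This is a strict total order. The \emph{winner} $I$ is the arm whose pair $(Z_I,I)$
beats all the others, so $Z_I=\max_i Z_i$. Put
\[
p_i=\Prob(I=i),\qquad
h_i(z)=\Prob\bigl((z,i)\succ(Z_j,j)\text{ for all }j\ne i\bigr),\qquad
H_i=h_i(Z_i).
\]
By independence, $H_i=\Prob(I=i\mid Z_i)$. That is, whenever $f(Z_i)$ is integrable,
\begin{equation}\label{eq:cond}
\E\bigl[f(Z_i)\,\one\{I=i\}\bigr]=\E\bigl[f(Z_i)\,H_i\bigr].
\end{equation}
In particular $\E[H_i]=p_i$.

\begin{lemma}[rematch]\label{lem:rematch}
For any independent $Z_1,\dots,Z_M$:
\[
\sum_i\Var H_i\;\le\;\frac12\Bigl(1-\sum_i p_i^2\Bigr).
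\]
\end{lemma}

The proof is in Appendix~\ref{app:lemma}. The indicators $\one\{I=i\}$ have total variance
$1-\sum_i p_i^2$, so the lemma says that conditioning each on its own arm removes at least half of
that total.

\section{Main Results}\label{sec:main}

Following \citet{vbm2026}, up to a change of scale, the \emph{cascade} is the family of independent
variables $C_0,\dots,C_{M-1}$ with
\[
\Prob(C_k=k)=\frac1{k+1},\qquad \Prob(C_k=-1)=\frac{k}{k+1}.
\]
Its arm $C_0=0$ is deterministic.

\begin{theorem}[independent noise; main result]\label{thm:main}
Let $Z_1,\dots,Z_M$ be independent and mean-zero, with $V=\sum_i\Var Z_i<\infty$. Then
\[
\E\bigl[\max_i Z_i\bigr]\;\le\;\sqrt{\frac{1-\sum_i p_i^2}{2}}\cdot\sqrt V
\;\le\;\sqrt{\frac{M-1}{2M}}\cdot\sqrt V,
\]
and the cascade gives equality throughout.
\end{theorem}

The outer inequality and its attainment are Theorem~3 of \citet{vbm2026}. What we add is the proof
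and the middle term. Their Theorem~2, the bound on $\E[\max(0,Z_1,\dots,Z_m)]$, is the special case
$M=m+1$, $Z_M=0$.

\emph{Proof structure} (Appendix~\ref{app:main}): (i) by \eqref{eq:cond}, the expected maximum is
$\sum_i\E[Z_i(H_i-p_i)]$; (ii) by Cauchy--Schwarz, its square is at most $V\sum_i\Var H_i$;
(iii) Lemma~\ref{lem:rematch} bounds the last sum. Table~\ref{tab:proofs} compares this with the
earlier proofs.

\begin{table}[ht]
\centering
\caption{Ingredients of three proofs of the upper bound. The first two rows refer to the appendices
of \citet{vbm2026}.}\label{tab:proofs}
\small
\begin{tabular}{lp{5.6cm}p{6.2cm}}
\toprule
proof & reduction to two-point laws & bound \\
\midrule
Apps.~C, D & Dinkelbach conjugation; the theorem of \citet{bayerteichmann2006}; a linear program
 & $M$ optimizations over an ellipsoid; two inductions; a case analysis ending in a cubic \\
\addlinespace
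App.~E & a supporting-line lemma; Fubini, one arm at a time
 & induction on the sorted arms with Cauchy--Schwarz; a sum-of-squares certificate \\
\addlinespace
this paper & none & Cauchy--Schwarz; comparison of two runs \\
\bottomrule
\end{tabular}
\end{table}

Because the laws are never replaced by other laws, the equality cases can be traced through the
proof.

\begin{theorem}[uniqueness; new]\label{thm:unique}
In the setting of Theorem~\ref{thm:main}, let $M\ge2$ and $V>0$. Then
$\E[\max_i Z_i]=\sqrt{(M-1)/(2M)}\cdot\sqrt V$ if and only if, after relabeling the arms,
$(Z_1,\dots,Z_M)$ has the law of $c\,(C_0,\dots,C_{M-1})$ for some $c>0$. In particular, every
attaining configuration has exactly one deterministic arm.
\end{theorem}

The proof is in Appendix~\ref{app:unique}. \citet{vbm2026} showed that a deterministic arm is
necessary when $M=2$.

\section{The Bias of the Max and Cross-Validation Estimators}\label{sec:bias}

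Now let arm $i$ have true value $\mu_i$ and score $\hat a_i=\mu_i+Z_i$, with $Z$ as in
Theorem~\ref{thm:main}. Let $J$ be the arm with the top score, with ties broken either by index or
uniformly at random, and let $q_i=\Prob(J=i)$. To estimate $\mu^*=\max_i\mu_i$, one can report
$\hat a_J$ (the max-estimator) or score arm $J$ again on independent data (cross-validation); see
\citet{vanhasselt2013}. The two biases are
\[
\Bias(\ME)=\E[\hat a_J]-\mu^*\ge0,\qquad \Bias(\CV)=\E[\mu_J]-\mu^*\le0.
\]

\begin{corollary}\label{cor:bias}
$\Bias(\ME)+|\Bias(\CV)|\le\sqrt{(1-\sum_i q_i^2)/2}\cdot\sqrt V$.
\end{corollary}

The proof is in Appendix~\ref{app:bias}. Here $1-\sum_i q_i^2$ is the probability that two
independent runs disagree on the winner. It is at most $(M-1)/M$, and it is small when one arm
nearly always wins.

\section{Related Work}\label{sec:related}

\paragraph{The Independent Case.}
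The constant, the cascade and the conjecture on deterministic arms are all due to \citet{vbm2026}.
No result of that paper is used in our proofs.

\paragraph{Classical Moment Bounds.}
Our Cauchy--Schwarz step is the argument of \citet{gumbel1954} and \citet{hartleydavid1954},
written for unequal laws. If the arms share a continuous distribution function $F$, then
$H_i=F(Z_i)^{M-1}$ and $\sum_i\Var H_i=(M-1)^2/(M(2M-1))$, the square of their constant. For
unequal laws the sum depends on the laws, and Lemma~\ref{lem:rematch} replaces this computation.
Running the same step with $\one\{I=i\}$ in place of $H_i$ needs no independence and gives the
constant of \citet{arnoldgroeneveld1979} and \citet{aven1985}. The lemma thus explains why
independence gains exactly $\sqrt2$ at every $M\ge2$.

\paragraph{Reduced-Form Auctions.}
In auction theory the functions $h_i$ are called interim winning probabilities, and
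\eqref{eq:cond} is a standard identity \citep{myerson1981}. \citet{border1991} characterizes the
functions that can arise in the symmetric case. \citet{andreyanov2026} treat asymmetric bidders and
objectives that are nonlinear in these probabilities, quadratic ones included.
Lemma~\ref{lem:rematch} is a quadratic constraint on the same objects. We are not aware of an
earlier statement of it.

\paragraph{Resampling and Selection Bias.}
Bounding a variance by redrawing coordinates from an independent copy is a familiar device, as in
the inequality of \citet{efronstein1981}. \citet{russozou2015} bound selection bias by the mutual
information between the chosen index and the scores. Corollary~\ref{cor:bias} is in the same
spirit, with only variances assumed. The probability that two independent runs agree on the winner
also appears in \citet{darzidemir2026}, where it controls the false acceptances of a selection
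rule.

\section{Limitations}\label{sec:limitations}

The argument uses mutual independence and does not address the correlated classes studied by
\citet{vbm2026}. The bounds are sharp for a given total variance; we do not determine the best
bound when each variance is prescribed. Our proofs have not been machine-checked. The second row
of Table~\ref{tab:proofs} rests on the authors' description of their Lean proof, not on the code.

\section*{AI Use Statement}

The proofs and the text of this paper were produced by an AI system.

\clearpage
\appendix
\begin{center}
{\LARGE\bfseries Appendix}
\end{center}

\section{Lemma 1 (Rematch)}\label{app:lemma}

Let $Z'$ be an independent copy of $Z=(Z_1,\dots,Z_M)$, with winner $I'$. Consider the events that
each winner beats the other arms of the other run:
\[
A=\bigl\{(Z_I,I)\succ(Z'_j,j)\text{ for all }j\ne I\bigr\},\qquad
A'=\bigl\{(Z'_{I'},I')\succ(Z_j,j)\text{ for all }j\ne I'\bigr\}.
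\]
Given $Z$, the event $A$ has probability $h_I(Z_I)=H_I$. By symmetry, and by \eqref{eq:cond} with
$f=h_i$,
\[
\Prob(A')=\Prob(A)=\sum_i\E\bigl[H_i\,\one\{I=i\}\bigr]=\sum_i\E[H_i^2].
\]
If $I\ne I'$, then $A$ requires $(Z_I,I)\succ(Z'_{I'},I')$ and $A'$ requires the reverse. Hence
\begin{equation}\label{eq:key}
\one_A+\one_{A'}\;\le\;1+\one\{I=I'\}.
\end{equation}
Taking expectations gives $2\sum_i\E[H_i^2]\le1+\sum_i p_i^2$. Subtracting $2\sum_i p_i^2$ from both
sides gives $2\sum_i\Var H_i\le1-\sum_i p_i^2$. \qed

\section{Theorem 1 (Independent Noise)}\label{app:main}

\subsection{Step 1: The Bound}\label{app:bound}

By \eqref{eq:cond} with $f(z)=z$, then $\E[Z_i]=0$, then Cauchy--Schwarz for the inner product
$\langle X,Y\rangle=\sum_i\E[X_iY_i]$,
\begin{equation}\label{eq:cs}
\E\bigl[\max_i Z_i\bigr]=\sum_i\E\bigl[Z_i\,\one\{I=i\}\bigr]
=\sum_i\E\bigl[Z_i(H_i-p_i)\bigr]
\le\sqrt V\cdot\sqrt{\textstyle\sum_i\Var H_i}.
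\end{equation}
Lemma~\ref{lem:rematch} now gives the first inequality of the theorem. The second follows from
$\sum_i p_i^2-1/M=\sum_i(p_i-1/M)^2\ge0$.

\subsection{Step 2: Attainment}\label{app:attain}

Each $C_k$ has mean $0$ and variance $(k^2+k)/(k+1)=k$, so $V=M(M-1)/2$. The maximum is at least
$C_0=0$, and for $k=0,\dots,M-1$,
\[
\Prob\bigl(\max_j C_j\le k\bigr)=\prod_{j=k+1}^{M-1}\frac{j}{j+1}=\frac{k+1}{M}.
\]
So the maximum is uniform on $\{0,\dots,M-1\}$. Its mean is $(M-1)/2$, which equals
$\sqrt{(M-1)/(2M)}\cdot\sqrt V$. \qed

\section{Theorem 2 (Uniqueness)}\label{app:unique}

Positive multiples and relabelings of the cascade give equality by Appendix~\ref{app:attain}.
Conversely, assume equality, with $M\ge2$ and $V>0$.

\subsection{Step 1: The Equality Conditions}

Every inequality in Appendix~\ref{app:bound} is then tight. So $p_i=1/M$ for all $i$, and
\eqref{eq:key} is an equality almost surely. Both sides of \eqref{eq:cs} are equal and positive, so
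there is a single $c>0$ with $Z_i=c\,(MH_i-1)$ a.s.\ for all $i$. Dividing $Z$ by $c$ changes
neither $I$ nor the $H_i$. We may therefore assume
\begin{equation}\label{eq:linear}
Z_i=MH_i-1\quad\text{a.s.}
\end{equation}

\subsection{Step 2: Each Arm Takes at Most Two Values}

Equality in \eqref{eq:key} forces $A$ to occur almost surely on $\{I=I'\}$. Fix $i$, and let $B(z)$
be the event that $(z,i)\succ(Z'_j,j)$ for all $j\ne i$. These events increase with $z$, and
$\Prob(B(z))=h_i(z)$.

Condition on $Z_i=z$ and $Z'_i=z'$. Then $\{I=i\}$ has probability $h_i(z)$ and depends only on
$(Z_j)_{j\ne i}$. The event $\{I'=i\}\setminus A$, taken together with $\{I=i\}$, amounts to
$B(z')\setminus B(z)$. This depends only on $(Z'_j)_{j\ne i}$ and has probability
$(h_i(z')-h_i(z))^+$. With $H'_i=h_i(Z'_i)$, an independent copy of $H_i$, we obtain
\[
0=\Prob\bigl(\{I=I'=i\}\setminus A\bigr)=\E\bigl[H_i\,(H'_i-H_i)^+\bigr].
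\]
Thus $\Prob(0<H_i<H'_i)=0$, so the support of $H_i$ contains at most one positive point. Since
$\E[H_i]=1/M$, it contains exactly one, say $a_i$.

Call arm $i$ \emph{up} when $H_i=a_i$; this has probability $1/(Ma_i)$. By \eqref{eq:linear}, almost
surely $Z_i=u_i:=Ma_i-1>-1$ when the arm is up, and $Z_i=-1$ otherwise. In particular
$h_i(u_i)=a_i$. The winner is almost surely up, because \eqref{eq:cond} gives
$\Prob(I=i,\,H_i=0)=\E[H_i\one\{H_i=0\}]=0$.

\subsection{Step 3: Identifying the Values}

Let $S_i=\{j:(u_j,j)\succ(u_i,i)\}$. An up arm in $S_i$ beats every arm outside $S_i$, and the winner
is up. So, almost surely, $I\in S_i$ if and only if some arm of $S_i$ is up. Also, $(u_i,i)$ beats
$(Z_j,j)$ for all $j\ne i$ if and only if no arm of $S_i$ is up. Therefore
\[
a_i=h_i(u_i)=\Prob(I\notin S_i)=1-|S_i|/M.
\]
Put $k=M-1-|S_i|$, so that $Ma_i=k+1$. Arm $i$ takes the value $k$ with probability $1/(k+1)$ and
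the value $-1$ otherwise, so it has the law of $C_k$. As $\succ$ is a total order, $k$ takes each of
the values $0,\dots,M-1$ for exactly one $i$. The arms are independent, so they form the cascade.
\qed

\section{Corollary 1 (The Two Biases)}\label{app:bias}

The left side equals $\E[\hat a_J-\mu_J]=\E[Z_J]$. Suppose first that ties are broken by index, and
let $K_i=\Prob(J=i\mid Z_i)$. Lemma~\ref{lem:rematch} assumes nothing about means, so it applies to
the scores $\hat a_i$ and gives $\sum_i\Var K_i\le(1-\sum_i q_i^2)/2$. As in \eqref{eq:cs},
\[
\E[Z_J]=\sum_i\E\bigl[Z_i(K_i-q_i)\bigr]\le\sqrt V\cdot\sqrt{\textstyle\sum_i\Var K_i},
\]
which proves the claim in this case. Uniform tie-breaking is tie-breaking by a uniformly random
ordering of the arms, independent of the scores. Apply the bound for each ordering and average,
using the concavity of $q\mapsto\sqrt{1-\sum_i q_i^2}$ on the simplex. \qed

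\end{document}
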